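# Offline versus Online Tubes in Linear Model Predictive Control: Bounds of Sharp Order on the Feasible Volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tube-based model predictive control (MPC) can enlarge its region of attraction (RoA) by optimizing the tubes online, or by fusing stored tubes that a slower process supplies. This paper determines the order of the largest possible gain for system level tube-MPC (SLTMPC) of linear systems with additive disturbances and polytopic constraints. We measure an RoA by the $n$-th root of its volume, where $n$ is the state dimension. If the nominal problem has $p$ inequalities, a single offline tube always comes within a factor $40\sqrt{\ln(4p/n)}$ of full online optimization. This order is sharp. For every large horizon $N$, there are systems of arbitrarily large dimension with $p\le 4nN$ for which any memory of up to $e^{n/\sqrt N}$ fused tubes loses a factor of order $\sqrt{\ln N}$. If some tube leaves a positive constraint margin, the gain is at most doubly logarithmic in the horizon and the inverse margin, for a fixed number of constraints per state.

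**Keywords:** Predictive control, Robust control (linear case), Constraint tightening, Convex geometry

## 1. Introduction

Tube-based MPC handles bounded disturbances by planning a nominal trajectory under constraints that are tightened by a tube. The classical methods fix the tube offline and cost about as much as nominal MPC (Chisci et al., 2001; Mayne et al., 2005). Later methods let the tube depend on the measured state, through scalings (Raković et al., 2012) or optimized feedback (Goulart et al., 2006; Sieber et al., 2021). They obtain a larger RoA from a larger online problem. The asynchronous scheme of Sieber et al. (2022b) lies in between: a secondary process writes tubes into a memory, and a primary process uses convex combinations of them.

These designs raise a basic question. How much feasibility can be gained by adapting the tube to the state, compared with choosing one tube well? The online RoA is a union over a high-dimensional family of tubes, so one might expect the gain to grow with the size of the system. We show that, in terms of volume radius, it is bounded by a slowly growing function of the number of inequalities per state.

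*Contributions:* We consider SLTMPC for linear time-invariant systems with additive disturbances, polytopic constraints, and a scaled polytopic terminal set. No symmetry is assumed.

1. One offline tube attains the volume radius of the online RoA up to the factor $40\sqrt{\ln(4p/n)}$ (Theorem 1).
2. Suppose that some tube leaves a fraction $\gamma$ of each of the $n_c$ state and input constraints unused. Then the factor is at most logarithmic in $(n_c/n)\ln(1/\gamma)\ln(eN)$, however many facets the terminal set has (Theorem 2).
3. For centered Gaussian initial states that fit the online RoA in a mean-square sense, one tube is feasible with probability $1-\delta$ after scaling the state down by $5\sqrt{\ln(p^2/\delta)}$ (Theorem 3).
4. The order in Theorem 1 is optimal, even with $n_c\le3n$ and a memory of $e^{n/\sqrt N}$ tubes (Theorem 4).

The results concern feasibility and not closed-loop cost. They are scaling laws, and their constants are too large to be informative for systems with few states.

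*Related Work:* Sieber et al. (2022a) and Parsi et al. (2022) optimize a tube offline using surrogate objectives. Parsi et al. (2022) and Schildbach (2023) compare the sizes of offline and online RoAs on numerical examples. Tube fusion is due to Kögel and Findeisen (2020), and its asynchronous use to Sieber et al. (2022b, 2024). We know of no earlier general bound on the volume ratio studied here. Static and adaptive decisions have been compared in terms of cost in two-stage optimization (Bertsimas and Goyal, 2010).

Our main tool is the complex hypercontractive inequality of Beckner (1975). Using complex noise to isolate the linear part of a function goes back to Pisier (1982). We combine it with a tree lemma, whose proof is a form of Blaschke shaking (see Freyer and Lucas, 2021) and which is related to the separating trees of Rudelson and Vershynin (2006). Lemma 1 is the classical argument behind Lozanovskii's factorization, from which Junge (1995) derived volume estimates for sections of unconditional bodies. The order $\sqrt{\ln(p/n)}$ is familiar from intersections of slabs (Carl and Pajor, 1988; Gluskin, 1989). Our sets also involve a projection, because the nominal inputs are optimized online.

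Section 2 defines the control problems, Section 3 proves the upper bounds, Section 4 constructs the worst-case example, and Section 5 concludes.

## 2. Preliminaries

### 2.1 Notation and Basic Definitions

Inequalities, absolute values, and maxima of vectors are taken componentwise, and $\mathbf 1$ is the vector of ones. We set $0/0=0$ and $a/0=\infty$ for $a>0$. The symbols $\oplus,\ominus$ denote the Minkowski sum and the Pontryagin difference. For a random variable $f$, we write $\|f\|_{L^a}=(\mathbb E|f|^a)^{1/a}$. The exponents $q\in(1,2]$ and $q'$ always satisfy $1/q+1/q'=1$, so that $q-1\ge1/q'$. Selections from compact convex sets are made measurably, e.g., by least norm.

**Definition 1 (Volume radius).** For $\mathcal A\subset\mathbb R^n$, let $\operatorname{vr}(\mathcal A)=\operatorname{vol}(\mathcal A)^{1/n}$.

A ratio of volume radii is the factor by which one set must be dilated to match the volume of the other. It does not depend on the state coordinates.

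**Definition 2 (Tree).** A map $Y:\{\pm1\}^n\to\mathbb R^n$ is a tree with gaps $d\in\mathbb R^n_{\ge0}$ if, for every $j$, the difference $Y_j(\varepsilon)-d_j\varepsilon_j/2$ depends only on $\varepsilon_1,\dots,\varepsilon_{j-1}$.

We identify a function on $\{\pm1\}^n$ with its multilinear extension to $\mathbb C^n$. On $[-1,1]^n$, this extension is a convex combination of the vertex values. In expectations, $\varepsilon$ is uniform on $\{\pm1\}^n$ and $U$ is uniform on $[-1,1]^n$.

We repeatedly use that a discrete random variable of entropy at most $h$ takes some value with probability at least $e^{-h}$. For the Brunn–Minkowski and Urysohn inequalities and Gaussian concentration, see Artstein-Avidan et al. (2015).

### 2.2 Online, Offline, and Fused Tubes

The system is
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad w(k)\in\mathcal W,$$
where $\mathcal W\subset\mathbb R^n$ is compact and convex, with the origin in its interior. The constraint sets $\mathcal X,\mathcal U$ and the terminal set $\mathcal X_f$ are compact polytopes with the origin in their interiors. They are given by $n_x,n_u,n_f$ inequalities with right-hand sides normalized to one. The set $\mathcal X_f$ is robust positively invariant (RPI) under a gain $K_f$.

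Following Sieber et al. (2022b), a *tube* $\tau=(\Phi_x^1,\dots,\Phi_x^N,\Phi_u^1,\dots,\Phi_u^N,\alpha)$ consists of error system responses and a terminal scaling $\alpha\ge0$. With
$$\mathcal F_i^x=\bigoplus_{l=1}^i\Phi_x^l\mathcal W,\qquad \mathcal F_i^u=\bigoplus_{l=1}^i\Phi_u^l\mathcal W,\qquad \Gamma=A\Phi_x^N+B\Phi_u^N,$$
it must satisfy
$$\begin{gathered}\Phi_x^1=I,\qquad \Phi_x^{i+1}=A\Phi_x^i+B\Phi_u^i,\\ \alpha(A+BK_f)\mathcal X_f\oplus\Gamma\mathcal W\subseteq\alpha\mathcal X_f,\\ \alpha\mathcal X_f\oplus\mathcal F_N^x\subseteq\mathcal X,\qquad \alpha K_f\mathcal X_f\oplus\mathcal F_N^u\subseteq\mathcal U.\end{gathered}\tag{1}$$
The set $\mathcal T$ of tubes is compact and convex, and we assume that it is non-empty. The nominal trajectory $z_{i+1}=Az_i+Bv_i$ starts at the measured state and must satisfy
$$z_i\in\mathcal X\ominus\mathcal F_i^x,\quad v_i\in\mathcal U\ominus\mathcal F_i^u\quad(0\le i<N),\qquad z_N\in\alpha\mathcal X_f.\tag{2}$$

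Let $y=(z_0,v_0,\dots,v_{N-1})$ and $\pi y=z_0$. Then (2) reads
$$Cy\le s(\tau),\tag{3}$$
where $C$ is injective, does not depend on $\tau$, and has
$$p=Nn_c+n_f>2n$$
rows, with $n_c=n_x+n_u$. The terminal entries of $s(\tau)$ equal $\alpha$. The stage entry $s_{c,i}(\tau)$ for constraint $c$ at time $i$ is one minus a support function of $\mathcal F_i^x$ or $\mathcal F_i^u$. Hence $s$ is continuous and concave. By (1), the stage entries lie in $[0,1]$, and they are non-increasing in $i$.

As in Sieber et al. (2022b), the RoA is the set of feasible initial states. For a fixed tube, for SLTMPC, and for a memory $\mathtt M=\{\tau_1,\dots,\tau_M\}\subset\mathcal T$, we define
$$\mathcal R_\tau=\{\pi y\mid Cy\le s(\tau)\},\qquad \mathcal R=\bigcup_{\tau\in\mathcal T}\mathcal R_\tau,\qquad \mathcal R_{\mathtt M}=\bigcup_{\tau\in\operatorname{conv}\mathtt M}\mathcal R_\tau.$$
All three sets are compact, convex, and contain the origin.

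The primary process of Sieber et al. (2022b) uses convex Minkowski combinations of the stored tightened sets. By concavity of $s$, its RoA is contained in $\mathcal R_{\mathtt M}$. For $M=1$, it is a recursively feasible MPC of nominal size with RoA $\mathcal R_{\tau_1}$.

## 3. Replacing Online Tubes by a Single Tube

We first represent the RoA by a tree of states and average the constraint slack that these states need. This gives one tube that is adequate on average. We then smooth the nominal trajectories so that they fit this tube, while the tree structure controls the loss of volume.

### 3.1 Trees in Convex Sets

**Lemma 1.** Every non-empty compact convex set $\mathcal D\subset\mathbb R^a_{\ge0}$ contains a point $d^\circ$ such that $\sum_jd_j/d_j^\circ\le a$ for all $d\in\mathcal D$.

*Proof.* Discard the coordinates that vanish on $\mathcal D$ and maximize $\sum_j\ln d_j$. The claim follows from first-order optimality. ∎

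**Lemma 2.**

(i) Every compact convex set $\mathcal A\subset\mathbb R^n$ of positive volume contains the values of a tree with $\prod_jd_j\ge e^{-n}\operatorname{vol}(\mathcal A)$.

(ii) Let $Y$ be a tree with positive gaps and let $\rho>0$. Then $Y(\rho U)$ and $\operatorname{Im}Y(\mathrm i\rho U)$ are each uniformly distributed on a set of volume $\rho^n\prod_jd_j$.

*Proof.* (i) Let $\mathcal D(\mathcal A)$ be the set of gap vectors of trees in $\mathcal A$. It is compact, and it is convex because trees can be averaged. We show by induction on $n$ that $\operatorname{vol}\mathcal D(\mathcal A)\ge\operatorname{vol}\mathcal A$ for every compact convex $\mathcal A$. For $n=1$, equality holds.

For $n>1$, let $\mathcal A_t$ be the slice of $\mathcal A$ with first coordinate $t$. The set
$$\mathcal A'=\{(t,d')\mid d'\in\mathcal D(\mathcal A_t)\}$$
is compact and convex, and $\operatorname{vol}\mathcal A'\ge\operatorname{vol}\mathcal A$ by induction. Each non-empty fiber of $\mathcal A'$ over $d'$ is an interval, say of length $\ell(d')$. Two of its points at distance $d_1$ give two trees with gaps $d'$, which join to a tree in $\mathcal A$ with gaps $(d_1,d')$. Thus $\mathcal D(\mathcal A)$ contains $\{(d_1,d')\mid 0\le d_1\le\ell(d')\}$, which has the same volume as $\mathcal A'$.

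By Lemma 1, $\mathcal D(\mathcal A)$ lies in a simplex of volume $(n^n/n!)\prod_jd_j^\circ\le e^n\prod_jd_j^\circ$. A tree with gaps $d^\circ$ proves (i).

(ii) In both cases, the $j$-th coordinate is $\rho d_jU_j/2$ plus a polynomial in $U_1,\dots,U_{j-1}$. The map is therefore injective, with constant Jacobian $\prod_j(\rho d_j/2)$. ∎

### 3.2 Smoothing and Rounding

**Lemma 3 (Bonami, 1970; Beckner, 1975).** Let $\zeta=q-1$ or $\zeta=\mathrm i\sqrt{q-1}$. Every real function $f$ on $\{\pm1\}^n$ satisfies
$$\|f(\zeta U)\|_{L^{q'}}\le\|f(\zeta\varepsilon)\|_{L^{q'}}\le\|f(\varepsilon)\|_{L^q}.$$
For a standard Gaussian measure, the operator $T_\zeta$ that multiplies the Hermite component of degree $a$ by $\zeta^a$ satisfies $\|T_\zeta f\|_{L^{q'}}\le\|f\|_{L^q}$.

The first inequality is Jensen's, and the others are the cited results. By Lemma 2(ii), smoothing multiplies the volume radius by $|\zeta|$. The imaginary value of $\zeta$ gives the same moment bound at a much smaller loss, and this is the source of the square root in Theorem 1.

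The next lemma turns a bound on average into a bound on every row.

**Lemma 4.** Let $\mathcal K$ be a closed convex set of trajectories with $\mathcal K=-\mathcal K$. Let $y\in\mathcal K$ be random, with $\pi y$ uniform on a set of volume $V$. If $\sigma\ge0$, $a\ge1$, $L\ge3$, and
$$\mathbb E\sum_j\big(|(Cy)_j|/\sigma_j\big)^a\le p/L,$$
then
$$\operatorname{vol}\pi\{y'\in\mathcal K\mid |Cy'|\le\sigma\}\ge e^{-p(3+\ln L)/L}\,V.$$

*Proof.* Let $J_j$ be the integer nearest to $(Cy)_j/(2\sigma_j)$, with ties rounded towards zero. Then $|J_j|\le(|(Cy)_j|/\sigma_j)^a$. We apply Gibbs' inequality with the product of the laws $l\mapsto\frac{L-1}{L+1}L^{-|l|}$ on $\mathbb Z$. It bounds the entropy of $J$ by
$$\frac pL\ln L+p\ln\frac{L+1}{L-1}\le h:=\frac{p(3+\ln L)}L.$$
Hence some convex set $\mathcal C=\{y'\in\mathcal K\mid|Cy'-c|\le\sigma\}$ has probability at least $e^{-h}$, so that $\operatorname{vol}\pi\mathcal C\ge e^{-h}V$. The set $\frac12(\mathcal C\oplus(-\mathcal C))$ lies in $\mathcal K$ and satisfies $|Cy'|\le\sigma$. By Brunn–Minkowski, its projection has volume at least $\operatorname{vol}\pi\mathcal C$. ∎

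### 3.3 Theoretical Guarantees

**Theorem 1.** For every problem of Section 2.2, there is a tube $\tau\in\mathcal T$ such that
$$\operatorname{vr}(\mathcal R)\le40\sqrt{\ln(4p/n)}\;\operatorname{vr}(\mathcal R_\tau).$$

*Proof.* We may assume $\operatorname{vol}\mathcal R>0$. Set
$$L=(4p/n)^2,\qquad q'=4\ln L,\qquad \rho=\sqrt{q-1},\qquad\beta=\frac{p(3+\ln L)}{nL}.$$
Since $p/n\ge2$, we have $\beta\le0.224$.

*Step 1: Symmetrization.* Consider the set of available slack vectors
$$\mathcal S=\{\sigma\ge0\mid Cy_0+\sigma\le s(\tau)\text{ for some }y_0\text{ and }\tau\in\mathcal T\}.$$
It is compact and convex, and $0\le\sigma'\le\sigma\in\mathcal S$ implies $\sigma'\in\mathcal S$. If $(y_0,\tau)$ is a witness for $\sigma\in\mathcal S$, then
$$\pi y_0+\pi\{y\mid|Cy|\le\sigma\}\subseteq\mathcal R_\tau.\tag{4}$$
Since $s(\tau)\ge0$, every solution of (3) satisfies
$$\tfrac12Cy+\tfrac12|Cy|\le s(\tau).\tag{5}$$
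The symmetric compact convex set $\mathcal K=\{y\mid|Cy|\in\mathcal S\}$ therefore satisfies $\mathcal R\subseteq2\pi\mathcal K$.

*Step 2: Choice of the tree.* Let $\sigma^\circ\in\mathcal S$ be given by Lemma 1, and set $\mathcal K'=\{y\in\mathcal K\mid|Cy|\le L\sigma^\circ\}$. Lift the uniform distribution on $\pi\mathcal K$ to $\mathcal K$. Lemma 4 with $a=1$ and $\sigma=L\sigma^\circ$ gives $\operatorname{vr}(\pi\mathcal K')\ge e^{-\beta}\operatorname{vr}(\pi\mathcal K)$. By Lemma 2(i), there are trajectories $y(\varepsilon)\in\mathcal K'$ whose initial states form a tree with
$$\operatorname{vr}(\mathcal R)\le2e^{1+\beta}\Big(\prod_jd_j\Big)^{1/n}.\tag{6}$$

*Step 3: Choice of the tube.* Let
$$\sigma^1=\mathbb E|Cy(\varepsilon)|,\qquad \sigma=\sigma^1/q+\sigma^\circ/q'.$$
Both vectors lie in $\mathcal S$. Let $\tau$ be the tube of a witness for $\sigma$. The bound $|Cy(\varepsilon)|\le L\sigma^\circ$ and Young's inequality give
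$$\|(Cy(\varepsilon))_j\|_{L^q}\le(\sigma_j^1)^{1/q}(L\sigma_j^\circ)^{1/q'}\le L^{1/q'}\sigma_j.\tag{7}$$

*Step 4: Smoothing.* Define the real random trajectory $g=\operatorname{Im}y(\mathrm i\rho U)$. By Lemma 2(ii), $\pi g$ is uniform on a set of volume $\rho^n\prod_jd_j$. Lemma 3 and (7) give
$$\mathbb E\sum_j\left(\frac{|(Cg)_j|}{\sqrt e\,\sigma_j}\right)^{q'}\le pLe^{-q'/2}=\frac pL.$$
We apply Lemma 4 on the whole trajectory space, with $a=q'$ and the vector $\sqrt e\,\sigma$. Together with (4), this yields
$$\sqrt e\,\operatorname{vr}(\mathcal R_\tau)\ge e^{-\beta}\rho\Big(\prod_jd_j\Big)^{1/n}.$$
Combining this with (6) and $1/\rho\le\sqrt{q'}$ gives the factor
$$2e^{3/2+2\beta}\sqrt{8\ln(4p/n)}\le40\sqrt{\ln(4p/n)}.\qquad∎$$

For box constraints with $O(n)$ inputs and $n_f=O(nN)$, the factor is $O(\sqrt{\ln(eN)})$, uniformly in the dimension, the dynamics, and the disturbance set. This holds even if the tubes almost fill the constraints. If they leave a margin, the monotonicity of the tightenings in time gives a second bound.

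**Theorem 2.** Suppose that some tube satisfies $\mathcal F_N^x\subseteq(1-\gamma)\mathcal X$ and $\mathcal F_N^u\subseteq(1-\gamma)\mathcal U$, where $0<\gamma\le1/2$. Let
$$D=\lceil\log_2(1/\gamma)\rceil,\qquad \nu=(n_c/n)\,D\ln(eN).$$
Then there is a tube $\tau$ such that $\operatorname{vr}(\mathcal R)\le250\ln(4\nu)\operatorname{vr}(\mathcal R_\tau)$.

*Proof.* Assume $\operatorname{vol}\mathcal R>0$. Set $L=(4\nu)^2$ and $\beta=n_cD\ln(eNL)/(nL)$. Since $\nu\ge1$, we have $\beta\le\nu(1+\ln L)/L\le0.236$.

We call the elements of $\operatorname{conv}s(\mathcal T)$ *budgets*. By concavity, each budget is dominated by some $s(\tau)$. Let $b^*$ be the mean of the budgets of the tube in the hypothesis and of a tube with maximal $\alpha$. The stage entries of $2b^*$ are at least $\gamma$, and its terminal entries dominate those of every budget.

*Step 1: A rounding argument.* Let $b$ be a random budget, and let $\sigma\ge2b^*$ satisfy $\Pr(b_{c,i}>\sigma_{c,i})\le1/L$ for all stage entries. We claim that some fixed budget $b'$ satisfies
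$$\Pr(b\le2\sigma+2b')\ge e^{-\beta n}.\tag{8}$$

For each constraint $c$ and $l=1,\dots,D$, let $J_{c,l}$ be the last time $i$ with $b_{c,i}\ge2^{-l}>\sigma_{c,i}$, or a blank if there is none. If $J_{c,l}$ is not blank, monotonicity of $b$ gives $b_{c,i}>\sigma_{c,i}$ at the first $i$ with $\sigma_{c,i}<2^{-l}$. This time is deterministic, so the event has probability at most $1/L$. Hence $J_{c,l}$ has entropy at most $\ln(eNL)/L$, and the array $J$ takes some value with probability at least $e^{-\beta n}$.

Fix a budget $b'$ with that value of $J$, and let $b$ be any other. Suppose that $b_{c,i}>2\sigma_{c,i}$, and take the least $l\ge1$ with $2^{-l}\le b_{c,i}$. Then $l\le D$ and $\sigma_{c,i}<b_{c,i}/2\le2^{-l}$. Thus $J_{c,l}\ge i$, and monotonicity of $b'$ gives $b'_{c,i}\ge2^{-l}\ge b_{c,i}/2$. The terminal entries of $b$ are dominated by $\sigma$. This proves (8).

*Step 2: Choice of the tree.* Draw a state uniformly from $\mathcal R$, and let $b$ be the budget of a tube that is feasible for it. By Markov's inequality, (8) applies with $\sigma=L\,\mathbb Eb+2b^*$. Here $2\sigma+2b'=(2L+6)b^\circ\le3Lb^\circ$ for a budget $b^\circ$.

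The states that are feasible for some budget $b\le3Lb^\circ$ thus form a compact convex set of volume at least $e^{-\beta n}\operatorname{vol}\mathcal R$. Lemma 2(i) gives trajectories and budgets with $Cy(\varepsilon)\le b(\varepsilon)\le3Lb^\circ$, such that $\pi y$ is a tree and
$$\operatorname{vr}(\mathcal R)\le e^{1+\beta}\Big(\prod_jd_j\Big)^{1/n}.$$

*Step 3: Smoothing.* Let $q'=\ln(3L^2)$, $\rho=q-1$, and $b^1=\mathbb Eb(\varepsilon)/q+b^\circ/q'$. By convexity, $b(\rho U)$ is a budget and $Cy(\rho U)\le b(\rho U)$. Lemma 3 and the calculation in (7) give $\|b_j(\rho U)\|_{L^{q'}}\le(3L)^{1/q'}b_j^1$. Hence $\Pr(b_j(\rho U)>eb_j^1)\le1/L$.

Now apply (8) with $\sigma=eb^1+2b^*$. It gives a tube $\tau$ such that $Cy(\rho U)\le(2e+6)s(\tau)$ with probability at least $e^{-\beta n}$. By Lemma 2(ii),
$$(2e+6)\operatorname{vr}(\mathcal R_\tau)\ge e^{-\beta}\rho\Big(\prod_jd_j\Big)^{1/n}.$$
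The total factor is at most $(2e+6)e^{1+2\beta}q'\le250\ln(4\nu)$. ∎

Volume alone does not say which states are covered. The next result does so for a Gaussian model of the initial state. Let
$$\|x\|_{\mathcal R}=\inf\{t>0\mid x\in t\mathcal R\text{ and }-x\in t\mathcal R\}.$$

**Theorem 3.** Let $X$ be a centered Gaussian vector with $\mathbb E\|X\|_{\mathcal R}^2\le1$, and let $0<\delta<1$. Then there is a tube $\tau$ such that
$$\Pr\Big(X\in5\sqrt{\ln(p^2/\delta)}\;\mathcal R_\tau\Big)\ge1-\delta.$$

*Proof.* Define $\mathcal S_0$ like $\mathcal S$, but require $\pi y_0=0$. Let $\sigma^\circ\in\mathcal S_0$ be given by Lemma 1.

Suppose that $y_\pm$ are feasible trajectories from $\pm x$. Averaging (5) for the two shows that $(|Cy_+|+|Cy_-|)/4\in\mathcal S_0$. Taking $(y_+-y_-)/2$ and rescaling, we obtain $y(x)$ and $\sigma(x)\in\mathcal S_0$ with
$$\pi y(x)=x,\qquad|Cy(x)|\le2\|x\|_{\mathcal R}\,\sigma(x),\qquad\sigma(x)\le p\sigma^\circ,$$
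whenever $\|x\|_{\mathcal R}<\infty$.

Let $q'=2\ln(p^2/\delta)$ and $\rho=\sqrt{q-1}$. Since $\mathbb E\|X\|_{\mathcal R}^q\le1$, the vectors
$$\sigma^1=\mathbb E\big[\|X\|_{\mathcal R}^q\,\sigma(X)\big],\qquad \hat\sigma=\sigma^1/q+\sigma^\circ/q'$$
lie in $\mathcal S_0$. As in (7), $\|(Cy(X))_j\|_{L^q}\le2p^{1/q'}\hat\sigma_j$.

Write $X$ as a linear function of a standard Gaussian vector, and set $g=\operatorname{Im}T_{\mathrm i\rho}[y(X)]$. Since $\pi y(X)=X$ is of Hermite degree one, $\pi g=\rho X$. By Lemma 3, Markov's inequality, and a union bound, $|Cg|\le2\sqrt e\,\hat\sigma$ fails with probability at most $p^2e^{-q'/2}=\delta$. When it holds, (4) gives $\rho X\in2\sqrt e\,\mathcal R_\tau$ for the tube of a witness for $\hat\sigma$. Finally, $2\sqrt e/\rho\le2\sqrt{eq'}\le5\sqrt{\ln(p^2/\delta)}$. ∎

**Remark 1.** Theorem 3 leads to an offline design. Draw independent samples $x^1,\dots,x^K$ of $X\not\equiv0$, and maximize $c$ over $(c,\tau)$ subject to $cx^l\in\mathcal R_\tau$ for all $l$. This is one convex program. By Theorem 3 with $\delta/K$, its value is at least $1/(5\sqrt{\ln(p^2K/\delta)})$ with probability at least $1-\delta$. With a strictly convex tie-break, the scenario bound of Calafiore and Campi (2005) applies. It shows that a fresh sample violates $cx\in\mathcal R_\tau$ with expected probability at most $(n_\tau+1)/(K+1)$, where $n_\tau$ is the number of entries of $\tau$.

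**Remark 2.** Theorems 1 and 3 use only that (3) has a bounded solution set, that $\mathcal T$ is compact and convex, and that $s$ is continuous, concave, and non-negative. They therefore allow further closed convex constraints on the responses, such as sparsity or a finite impulse response. In this generality, they cannot be strengthened to set inclusion. For the constraints $|x|\le s$ with $s$ in the unit simplex, $\mathcal R$ is the $\ell_1$-ball, and $\mathcal R\subseteq t\mathcal R_\tau$ forces $t\ge n$.

## 4. Worst-Case Example

We now show that the order in Theorem 1 is attained, even against a large memory.

**Theorem 4.** For every sufficiently large $N$, there is an integer $n_0\le N$ with the following property. For every positive multiple $n$ of $n_0$, there is a problem of Section 2.2 with $n$ states, horizon $N$, symmetric polytopic sets, $n_c\le3n$, and $p\le4nN$, such that every memory with $M\le e^{n/\sqrt N}$ tubes satisfies
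$$\operatorname{vr}(\mathcal R)\ge\frac18\ge\frac{\sqrt{\ln N}}{1400}\operatorname{vr}(\mathcal R_{\mathtt M}).$$

In the example, a tube distributes a fixed amount of slack over many constraints at each time step. SLTMPC places the slack where the nominal trajectory needs it. A stored tube must place it in advance. Throughout this section, $N$ exceeds a suitable absolute constant.

### 4.1 System and Constraints

Choose a prime $L\in[\sqrt N,2\sqrt N]$ and set
$$D=\lceil\ln L\rceil,\qquad H=DL\le N/4,\qquad T=\sqrt{\ln L}\ge2,\qquad\mu=2^{-H-3}.$$
Let $r$ be a multiple of $2L$ and let $n=(D+1)r$, so that $n_0=2L(D+1)$.

We need an orthogonal matrix $\Omega\in\mathbb R^{r\times r}$ with
$$\Omega^L=I,\qquad|(\Omega^a)_{jl}|\le L^{-1/2}\quad(0<a<L).\tag{9}$$
To construct it, conjugate $\operatorname{diag}(e^{2\pi\mathrm il^2/L})_{l=0}^{L-1}$ by the discrete Fourier transform. The entries of its nontrivial powers are normalized quadratic Gauss sums, of modulus $L^{-1/2}$. Take the real form of this matrix and repeat it along the diagonal.

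The state is $x=(\xi,\eta)$, where $\xi=(\xi^0,\dots,\xi^{D-1})\in(\mathbb R^r)^D$ and $\eta\in\mathbb R^r$. Define
$$S\xi=(\xi^1,\dots,\xi^{D-1},\Omega\xi^0),$$
and let $o_i(\xi)$ be the first block of $S^i\xi$. Then $S^H=I$ and $o_{Da+b}(\xi)=\Omega^a\xi^b$ for $0\le b<D$. The norm $\|\xi\|_*=\max_i\|o_i(\xi)\|_\infty$ is invariant under $S$ and dominates $\|\xi\|_\infty$.

Write $\bar\eta$ for the mean of the entries of $\eta$, and $\Pi\eta=\eta-\bar\eta\mathbf 1$. The dynamics are
$$\xi^+=\tfrac12S\xi+w_\xi,\qquad\eta^+=\tfrac12\eta+\Pi u+w_\eta,$$
with $\mathcal U=\{u\in\mathbb R^r\mid\|u\|_\infty\le T\}$ and
$$\mathcal W=\{w\mid\|w_\xi\|_*\le\mu,\ \|\Pi w_\eta\|_\infty\le\mu,\ |\bar w_\eta|\le1\}.$$
The set $\mathcal X$ is given, for $j=1,\dots,r$, by
$$|\xi_j^0|+|\eta_j|\le2+8\mu,\qquad|T\bar\eta-\eta_j|\le2T-2+8\mu,\qquad\|\xi\|_\infty\le2T.\tag{10}$$

Since $A\mathcal W=\frac12\mathcal W$, the set $\mathcal X_f=2\mathcal W\subset\mathcal X$ is the minimal RPI set for $K_f=0$. We have $n_c=(2D+8)r\le3n$ and $n_f\le2rH+2r+2\le nN$, so $p\le4nN$.

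### 4.2 Online Tubes

**Lemma 5.** The example satisfies $\operatorname{vr}(\mathcal R)\ge1/8$.

*Proof.* Let $\alpha=\mu/T\ge2^{-2H}$, and define
$$\Xi=\big\{\xi\ \big|\ \|o_i(\xi)\|_\infty\le\min(2^i,T)\text{ for }0\le i<H,\ \ \|\xi^b\|_2\le\sqrt r/2\text{ for all }b\big\}.$$
By periodicity, the first condition extends to all $i\ge0$. We show that $\mathcal R$ contains every state with $\xi\in\Xi$, $\|\eta\|_\infty\le1$, and $|\bar\eta|\le\alpha$.

*Construction of the tube.* Let $m_i=\max_{i\le l<N}2^{-l}|o_l(\xi)|$ for $i<N$, and let $m_N=m_{N+1}=0$. The entries of $m_i$ are at most $\min(1,T2^{-i})$. Their mean is at most $2^{-i}$, since each $|o_l(\xi)|$ has mean at most $1/2$.

By continuity, there is a $c_i\in[2^{-i},2^{1-i}]$ such that $t_i=\max(m_i,c_i\mathbf 1)$ has mean $2^{1-i}$. The vectors $t_i$ are non-increasing in $i$, with $t_0=2\cdot\mathbf 1$ and $t_1=\mathbf 1$. Hence $a_i=t_i-t_{i+1}$ satisfies
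$$0\le a_i\le T2^{-i}\mathbf 1,\qquad\bar a_i=2^{-i},\qquad a_0=\mathbf 1,\qquad a_N=2^{-N}\mathbf 1.$$
For $0\le i<N$, define
$$\Phi_x^{i+1}w=\big(2^{-i}S^iw_\xi,\ 2^{-i}\Pi w_\eta+a_i\bar w_\eta\big),\qquad\Phi_u^{i+1}w=(a_{i+1}-a_i/2)\,\bar w_\eta.$$
These responses obey the recursion in (1). Moreover, $\Gamma\mathcal W=2^{-N}\mathcal W\subseteq\alpha\mathcal W$, and $\mathcal F_N^u\subseteq\mathcal U$ because $\|a_{i+1}-a_i/2\|_\infty\le T2^{-i-1}$.

On $\mathcal F_i^x$ with $i\le N$, the three left-hand sides in (10) are at most
$$2-t_{i,j}+4\mu,\qquad2T-2+2\mu,\qquad2\mu.\tag{11}$$
For the second bound, the terms $T2^{-l}-a_{l,j}$ are non-negative and sum to $(T-1)(2-2^{1-N})$ over $l<N$. On $\alpha\mathcal X_f$, each left-hand side is at most $4\mu$. Thus (1) holds.

*Nominal trajectory.* The initial state lies in $\mathcal X$. Take $v_0=-\eta/2$ and $v_i=0$ afterwards, so that $z_i=2^{-i}(S^i\xi,\bar\eta\mathbf 1)$ for $i\ge1$. For $1\le i<N$, the left-hand sides in (10) at $z_i$ are at most $t_{i,j}+\alpha$, $\mu$, and $T$. Adding (11) verifies the tightened constraints. The terminal constraint holds because $2^{-N}T\le2\alpha\mu$.

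*Volume.* Let $G$ be standard Gaussian in $\mathbb R^{Dr}$. The Khatri–Šidák inequality states that a symmetric convex set and a symmetric slab are non-negatively correlated under a centered Gaussian measure (Khatri, 1967; Šidák, 1967). With Markov's inequality for the $D$ Euclidean bounds, it gives
$$\Pr(G/4\in\Xi)\ge(3/4)^D\Big(1-\sum_{i\ge0}e^{-8\cdot4^i}-He^{-8T^2}\Big)^r\ge2^{-n}.$$
The density of $G/4$ is at most $2^n$, so $\operatorname{vol}\Xi\ge4^{-n}$.

For $\eta$ uniform on $[-1,1]^r$, the density of $\bar\eta$ is even and unimodal on $[-1,1]$. The admissible $\eta$ therefore have volume at least $2^r\alpha\ge2^{-n}$. Hence $\operatorname{vol}\mathcal R\ge8^{-n}$. ∎

### 4.3 Stored Tubes

**Lemma 6.** If $\ln M\le n/\sqrt N$, the example satisfies $\operatorname{vr}(\mathcal R_{\mathtt M})\le120/T$.

*Proof.* *Step 1: Slack of an arbitrary tube.* The input affects neither $\xi$ nor $\bar\eta$. For any $\tau\in\mathcal T$ and $0\le i<H$, the response to $w=(0,\mathbf 1)\in\mathcal W$ can therefore be written as
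$$\sum_{l=1}^i\Phi_x^lw=\big(0,\ 2\cdot\mathbf 1-t_i(\tau)\big),$$
where $t_i(\tau)$ is affine in $\tau$ and has mean $2^{1-i}$. This point and its negative lie in $\mathcal F_i^x\subseteq\mathcal X$. By (10),
$$-8\mu\le t_{i,j}(\tau)\le T2^{1-i}+8\mu.$$
Since $8\mu2^i\le1$, the vector $\lambda_i(\tau)=2^i(t_i(\tau)+8\mu\mathbf 1)$ satisfies
$$0\le\lambda_i\le3T\mathbf 1,\qquad\bar\lambda_i\le3,\qquad\|\lambda_i\|_2\le3\sqrt{Tr}.\tag{12}$$
Adding the two points to $z_i$ in the first constraint of (10) shows that
$$(\xi,\eta)\in\mathcal R_\tau\quad\Longrightarrow\quad|o_i(\xi)|\le\lambda_i(\tau).\tag{13}$$

*Step 2: A bound on the support function.* Fix a block $b$, and let $\mathcal P_b$ be the projection of $\mathcal R_{\mathtt M}$ onto $\xi^b$. Let $g$ and $G$ be standard Gaussian in $\mathbb R$ and $\mathbb R^r$. Set $\Lambda=L^{1/8}$ and choose $\theta$ with $\Pr(|g|>\theta)=1/\Lambda$. As $\theta/T\to1/2$, we have $\theta\ge T/3$. Define
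$$\varphi(t)=\Lambda\operatorname{sign}(t)\max(|t|-\theta,0),\qquad\psi(t)=\varphi(t)-t.$$
Gaussian integration by parts gives $\mathbb E[g\varphi(g)]=1$. It follows that $\mathbb E|\varphi(g)|\le1/\theta$ and $\mathbb E\psi(g)^2\le\Lambda^2$, and that the odd function $\psi$ has no Hermite components of degree below three.

Applying these functions componentwise, we have
$$G=\frac1L\sum_{a=0}^{L-1}\Omega^{-a}\varphi(\Omega^aG)-\Delta,\qquad\Delta=\frac1L\sum_{a=0}^{L-1}\Omega^{-a}\psi(\Omega^aG).$$
Let
$$F_\tau(G)=\frac1L\sum_{a=0}^{L-1}\lambda_{Da+b}(\tau)^\top|\varphi(\Omega^aG)|.$$
This function is affine in $\tau$, so its maximum over $\operatorname{conv}\mathtt M$ is attained in $\mathtt M$. By (12) and (13),
$$\sup_{\xi^b\in\mathcal P_b}G^\top\xi^b\le\max_{\tau\in\mathtt M}F_\tau(G)+3\sqrt{Tr}\,\|\Delta\|_2.\tag{14}$$

*Step 3: Expectations.* By (12), $\mathbb EF_\tau\le3r/\theta\le9r/T$, and $F_\tau$ has Lipschitz constant at most $3\Lambda\sqrt{Tr}$. Also, $\ln M\le2(D+1)r/L\le r/\sqrt L$. Gaussian concentration gives
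$$\mathbb E\max_{\tau\in\mathtt M}F_\tau\le\frac{9r}T+3\Lambda\sqrt{2Tr\ln M}\le\frac{9r}T+3\sqrt{2T}\,rL^{-1/8}.$$

The variables $(\Omega^aG)_j$ and $(\Omega^{a'}G)_l$ have correlation $c=(\Omega^{a-a'})_{jl}$. By the Hermite expansion, the covariance of their images under $\psi$ is at most $\Lambda^2|c|^3$ in absolute value. With (9), this yields
$$\mathbb E\|\Delta\|_2^2\le\frac{\Lambda^2}{L^2}\sum_{a,a'}\sum_{j,l}\big((\Omega^{a-a'})_{jl}\big)^4\le\frac{\Lambda^2}{L^2}\Big(Lr+L^2\frac rL\Big)=\frac{2\Lambda^2r}L.$$
The last term in (14) thus has expectation at most $3\sqrt{2T}\,rL^{-3/8}$. For large $N$, the expectation of the left-hand side of (14) is at most $10r/T$.

*Step 4: Volume.* Urysohn's inequality and $\mathbb E\|G\|_2\ge\sqrt{r/2}$ give
$$\operatorname{vol}(\mathcal P_b)^{1/r}\le\sqrt{\frac{2\pi e}r}\;\frac{10r/T}{\sqrt{r/2}}\le\frac{60}T.$$
Since $\mathcal R_{\mathtt M}\subseteq\mathcal P_0\times\dots\times\mathcal P_{D-1}\times[-3,3]^r$, we obtain
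$$\operatorname{vr}(\mathcal R_{\mathtt M})\le60\,T^{-D/(D+1)}\le120/T.\qquad∎$$

*Proof of Theorem 4.* Combine Lemmas 5 and 6 with $T\ge\sqrt{(\ln N)/2}$. ∎

**Remark 3.** Theorem 4 holds for every memory of the stated size. It therefore bounds the feasible set of the primary process at every time step, under any update rule. It does not prevent that set from following one particular trajectory. The constraint margin of the example is very small, and Theorem 2 shows that a vanishing margin is necessary for a gain of this order when $n_c=O(n)$.

## 5. Conclusions

We compared SLTMPC with the best single offline tube for linear systems with additive disturbances and polytopic constraints. Over all problems with $p/n\le\kappa$, the worst-case ratio of the volume radii of their RoAs is $\Theta(\sqrt{\ln\kappa})$ as $\kappa\to\infty$. A memory of subexponential size in $n$ does not improve this worst-case order. With a fixed constraint margin and $O(n)$ constraints per stage, the ratio is $O(\ln\ln N)$. The best constants, the sharp dependence on the margin, and an extension to parametric uncertainty remain open.
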